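\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tv}{\widetilde{v}}

\begin{document}

\title{Optimal Investment with Switching Preferences:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor in a Black--Scholes market maximizes expected power utility of terminal wealth. At an independent exponential time, her utility exponent drops from $p_1$ to $p_2$, where $0<p_2<p_1<1$. Huang, Ignat, Pirvu, and Vafadar identified her pre-event value function with the conjugate of a classical solution to a nonlinear dual equation, and found an optimal strategy. We give an elementary proof of their theorem, correcting a constant in the post-event value function. The equation splits into two explicitly solvable parts, one linear in the dual variable and the other linear in the primal variable. Both preserve a cone of convex functions whose first three derivatives are controlled. Alternating the two parts and applying the Arzel\`a--Ascoli theorem then gives a strictly convex classical solution, without any parabolic regularity theory. The construction also shows that the optimal proportion of wealth in the stock lies between the two Merton ratios, which reduces the verification to a few lines.
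\end{abstract}

\section{Introduction}\label{sec:intro}

An investor who expects that some event in her life may make her more risk averse should take this into account before the event happens. Huang, Ignat, Pirvu, and Vafadar \cite{HIPV} model this situation in a Black--Scholes market. The event arrives at an independent exponential time, and it lowers the exponent of a power utility from $p_1$ to $p_2$, with $0<p_2<p_1<1$. Their main result \cite[Theorem 4.3]{HIPV} has two parts. The pre-event value function is the conjugate of a classical solution $w$ to the dual equation \eqref{dual} below, and it is optimal to follow the associated feedback rule until the event and Merton's rule afterwards.

The difficulty lies in showing that $w$ exists and is smooth and strictly convex, since \eqref{dual} contains the non-Lipschitz term $(-w_y)^{p_2}$. In \cite{HIPV}, existence and smoothness come from a two-parameter regularization, a contraction in weighted Sobolev spaces, energy estimates, the Aubin--Lions theorem, and Schauder estimates. Convexity is derived from an auxiliary control problem, which has its own verification theorem. A uniform integrability argument is then needed to return to the investment problem.

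The purpose of this paper is to replace these steps by one explicit construction. The Hamilton--Jacobi--Bellman (HJB) equation describes two effects, trading and the arrival of the event. Trading alone acts linearly on the {\it dual} value function, by averaging it against a lognormal law. The event alone acts linearly on the {\it primal} value function, by discounting it and adding a multiple of $x^{p_2}$. We exhibit a cone of convex functions that both operations preserve (Lemma~\ref{lem:invariance}). A function in this cone and its first three derivatives are controlled by its value at one point (Lemma~\ref{lem:bounds}). Hence, when the two operations are alternated faster and faster, a subsequence converges together with two space derivatives. The limit is a classical solution, and it is strictly convex because it inherits the bounds (Theorem~\ref{thm:w}).

These bounds have an economic meaning: the relative risk aversion of the value function stays between $1-p_1$ and $1-p_2$. The candidate strategy therefore lies between the two Merton ratios (Lemma~\ref{lem:tv}), a fact not obtained in \cite{HIPV}. As the strategy is bounded, one application of It\^o's formula proves the main result, Theorem~\ref{thm:main}. Besides calculus, the whole argument uses Gronwall's inequality, the Arzel\`a--Ascoli theorem, and basic It\^o calculus, including equations with locally Lipschitz coefficients. No result of \cite{HIPV} is used. One constant in \cite{HIPV} needs correcting; see Remark~\ref{rem:f}.

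Several earlier works are close to ours. Integrating out the event time gives a problem with running utility of wealth, whose duality theory is due to Bouchard and Pham \cite{BP04}. For a general class of such problems, including random horizons, Federico, Gassiat, and Gozzi \cite{FGG15} proved classical regularity and a verification theorem. They introduce a dual control problem, show that its value is a viscosity solution, and then establish the regularity of that solution. Our argument avoids these steps by exploiting the power form of the utilities, and it does not reach their generality.

The two general ideas behind our construction are also known. Nadtochiy and Zariphopoulou \cite{NZ13} split the HJB equation of a stochastic factor model into a complete-market part and a linear part, and obtained convergence to a viscosity solution. Writing a splitting as one equation with alternating coefficients is the method of weak approximation of Yanenko and Demidov \cite{YD66}. For the passage of risk aversion properties from a utility to its value function, see Kramkov and S\^irbu \cite{KS06}, Borell \cite{Borell07}, and Xia \cite{Xia11}. Carroll and Kimball \cite{CK96} carry an inequality for the third derivative through the steps of a discrete-time dynamic program. Our contribution is the cone in Definition~\ref{def:K}, whose two-sided third-order bound makes regularity theory unnecessary here.

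Section~\ref{sec:model} recalls the model and its equations. Section~\ref{sec:dual} states the existence theorem for the dual equation and proves uniqueness. Section~\ref{sec:main} proves the main result. Appendix~\ref{sec:construct} contains the construction.

\section{The Model}\label{sec:model}

We work in the setting of \cite{HIPV}. A filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\P)$ satisfying the usual conditions carries a Brownian motion $W$ and an independent exponential time $\theta$ with rate $\lambda>0$. Set $\epsilon_t:=1$ for $t<\theta$ and $\epsilon_t:=2$ for $t\ge\theta$. As usual, $W$ is a Brownian motion and $\epsilon$ a Markov chain with respect to the given filtration. In particular,
\[
M_t:=1_{\{\theta\le t\}}-\lambda(t\wedge\theta)
\]
is a martingale. The interest rate is zero, and the stock has drift $\mu>0$ and volatility $\sigma>0$.

Fix $T>0$ and let $D:=[0,T]\times(0,\infty)$. For $(t,x)\in D$, let $\cA(t)$ be the set of real-valued progressively measurable $\zeta$ with $\int_t^T\zeta_s^2\,ds<\infty$ a.s. Holding the proportion $\zeta$ of wealth in the stock produces the positive wealth process
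\begin{equation}\label{wealth}
dX^\zeta_s=X^\zeta_s\zeta_s(\mu\,ds+\sigma\,dW_s),\qquad X^\zeta_t=x.
\end{equation}
Given $0<p_2<p_1<1$ and $U_i(x):=x^{p_i}/p_i$, the value function is
\begin{equation}\label{v}
v(t,x,i):=\sup_{\zeta\in\cA(t)}\E^{t,x,i}\big[U_{\epsilon_T}(X^\zeta_T)\big],\qquad i=1,2,
\end{equation}
where $\E^{t,x,i}$ refers to $X^\zeta_t=x$ and $\epsilon_t=i$. Throughout, we write
\[
\gamma_i:=1-p_i,\qquad q_i:=1-\frac1{\gamma_i},\qquad m_i:=\frac{\mu}{\gamma_i\sigma^2},\qquad \xi:=\frac{\mu^2}{2\sigma^2}.
\]
Thus $0<\gamma_1<\gamma_2<1$ and $q_1<q_2<0$, and $m_2<m_1$ are the Merton ratios. The letter $C$ denotes a positive constant that may change from line to line.

\subsection{The Hamilton--Jacobi--Bellman Equations}

After the event, the investor faces Merton's problem \cite{Merton71}. Substitution shows that
\begin{equation}\label{f}
V(t,x)=f(t)U_2(x),\qquad f(t):=\exp\Big(\frac{\xi p_2}{1-p_2}(T-t)\Big),
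\end{equation}
solves
\begin{equation}\label{HJB2}
V_t+\sup_{z\in\R}\Big[\mu zxV_x+\frac12\sigma^2z^2x^2V_{xx}\Big]=0,\qquad V(T,\cdot)=U_2,
\end{equation}
with the supremum attained at $z=m_2$. Before the event, the HJB equation is
\begin{equation}\label{HJB1}
V_t+\sup_{z\in\R}\Big[\mu zxV_x+\frac12\sigma^2z^2x^2V_{xx}\Big]+\lambda(fU_2-V)=0,\qquad V(T,\cdot)=U_1.
\end{equation}
When $V_{xx}<0$, the supremum equals $-\xi V_x^2/V_{xx}$.

\begin{remark}\label{rem:f}
In \cite[(2.10)]{HIPV}, $f(t)$ is printed as $e^{-\xi(T-t)}$. This has to be replaced by \eqref{f}: the strategy $\zeta\equiv0$ already gives $v(t,x,2)\ge U_2(x)$. We treat the dual equation for every positive Lipschitz $f$, which covers both formulas. In Section~\ref{sec:main}, $f$ is given by \eqref{f}.
\end{remark}

\subsection{The Dual Value Function}

We recall the calculus of conjugate functions. Let $w(t,y)$ be of class $C^{1,2}$ with $w_{yy}>0$, and suppose that $-w_y(t,\cdot)$ maps $(0,\infty)$ onto itself for each $t$. Then $V(t,x):=\inf_{y>0}\{w(t,y)+xy\}$ is of class $C^{1,2}$, and
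\begin{equation}\label{conj}
V=w-yw_y,\qquad V_t=w_t,\qquad V_x=y,\qquad V_{xx}=-1/w_{yy}\qquad\text{at }x=-w_y(t,y).
\end{equation}
Indeed, the minimizer $H(t,x)$ is jointly continuous by monotonicity, and the formulas in $x$ follow from the inverse function theorem. The formula for $V_t$ holds because $V(s,x)-V(t,x)$ lies between the values of $w(s,\cdot)-w(t,\cdot)$ at $H(s,x)$ and at $H(t,x)$. Conversely, let $V\in C^{1,2}$ have $V_{xx}<0$, with $V_x(t,\cdot)$ mapping $(0,\infty)$ onto itself. The same argument shows that $w(t,y):=\sup_{x>0}\{V(t,x)-xy\}$ is of class $C^{1,2}$ and satisfies \eqref{conj}.

Under \eqref{conj}, equation \eqref{HJB1} is equivalent to the dual equation of \cite{HIPV},
\begin{equation}\label{dual}
w_t+Lw+Nw=0,\qquad w(T,y)=-\frac{y^{q_1}}{q_1},
\end{equation}
where
\[
Lw:=\xi y^2w_{yy},\qquad Nw:=\lambda\big(f(t)U_2(-w_y)-w+yw_y\big).
\]

\section{The Dual Problem}\label{sec:dual}

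Although \eqref{dual} is nonlinear, each of its two parts is easy to solve. The equation $w_t+Lw=0$ is the backward equation of a geometric Brownian motion. By \eqref{conj}, the equation $w_t+Nw=0$ is the conjugate of the linear ordinary differential equation $V_t+\lambda(fU_2-V)=0$. In Appendix~\ref{sec:construct} we alternate the two and obtain the following result.

\begin{theorem}\label{thm:w}
Let $0<p_2<p_1<1$, and let $f$ be positive and Lipschitz on $[0,T]$. Then \eqref{dual} has a solution $w\in C^{1,2}(D)$ with the following properties.
\begin{itemize}
\item[(i)] $w$ is positive and strictly decreasing in $y$. More precisely,
\[
C^{-1}\min\{y^{q_1},y^{q_2}\}\le w\le C\max\{y^{q_1},y^{q_2}\},\qquad |q_2|w\le-yw_y\le|q_1|w.
\]
\item[(ii)] $w$ is strictly convex in $y$. More precisely, $1/\gamma_2\le -yw_{yy}/w_y\le1/\gamma_1$.
\item[(iii)] On each compact subset of $D$, the functions $w,w_y,w_{yy},w_t$ are Lipschitz in $y$ and $\frac12$-H\"older in $t$.
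\end{itemize}
\end{theorem}

\begin{proof}
The proof is given in Section~\ref{subsec:proof}.
\end{proof}

The rest of this section is not needed to solve \eqref{v}. It shows that $w$ is the same function as the one in \cite[Theorem 3.1]{HIPV}, and that it has the properties listed there.

\begin{proposition}\label{prop:unique}
In the setting of Theorem~\ref{thm:w}, let $\bar w\in C^{1,2}(D)$ solve \eqref{dual}, with $\bar w_y\le0$ and $0\le\bar w\le C(1+y^{-\eta})$ for some $\eta>0$. Then $\bar w=w$.
\end{proposition}

\begin{proof}
Set $u:=\bar w-w$ and write $U_2(-\bar w_y)-U_2(-w_y)=-\beta u_y$, with $\beta:=0$ where $u_y=0$. Since $U_2$ is increasing and concave with $U_2(0)=0$, we have $0\le\beta\le(-w_y)^{-\gamma_2}/p_2$. By Theorem~\ref{thm:w}(i), $\beta\le Cy$ for $y\le1$. Moreover,
\[
\cM u:=u_t+Lu+\lambda(y-f\beta)u_y-\lambda u=0.
\]
Take $k>\max\{\eta,|q_1|\}$ and $\psi:=e^{K(T-t)}(ky+y^{-k})$. As $\psi_y\ge0$ for $y\ge1$, we have $-\beta\psi_y\le Ck\psi$ on $D$. Hence $\cM\psi<0$ if $K$ is large. For $\delta>0$, the function $\pm u-\delta\psi$ is negative at $t=T$, and it tends to $-\infty$ uniformly in $t$ as $y\to0$ or $y\to\infty$. At a positive maximum we would have $\cM(\pm u-\delta\psi)<0$, whereas this quantity equals $-\delta\cM\psi>0$. Thus $|u|\le\delta\psi$ for every $\delta>0$.
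\end{proof}

\begin{remark}
Theorem~\ref{thm:w} gives $w\le C(1+y^{q_1})$ and $w\in C^{1+\alpha/2,2+\alpha}_{\rm loc}(D)$ for every $\alpha\in(0,1)$. To recover the explicit lower bound \cite[(3.2)]{HIPV}, let $dY_s=Y_s(\lambda\,ds+\sqrt{2\xi}\,dW_s)$ with $Y_t=y$. By \eqref{dual}, the positive process $e^{-\lambda(s-t)}w(s,Y_s)$ has strictly negative drift. Hence, for $t<T$,
\[
w(t,y)>e^{-\lambda(T-t)}\,\E\Big[-\frac{Y_T^{q_1}}{q_1}\Big]=-e^{(q_1-1)(\lambda+\xi q_1)(T-t)}\,\frac{y^{q_1}}{q_1}.
\]
\end{remark}

\section{The Main Result}\label{sec:main}

Let $f$ be as in \eqref{f} and $w$ as in Theorem~\ref{thm:w}. For $(t,x)\in D$, define
\begin{equation}\label{tv}
\tv(t,x):=\inf_{y>0}\{w(t,y)+xy\}.
\end{equation}

\begin{lemma}\label{lem:tv}
The function $\tv$ belongs to $C^{1,2}(D)$, solves \eqref{HJB1}, and satisfies $\tv_{xx}<0$ and $0\le\tv\le C(1+x^{p_1})$. The maximizer in \eqref{HJB1},
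\[
\pi(t,x):=-\frac{\mu\,\tv_x(t,x)}{\sigma^2x\,\tv_{xx}(t,x)},
\]
takes values in $[m_2,m_1]$. It is continuous, and locally Lipschitz in $x$ uniformly in $t$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:w}(i)--(ii), $w_{yy}>0$ and $-w_y(t,\cdot)$ maps $(0,\infty)$ onto itself. So \eqref{conj} applies and turns \eqref{dual} into \eqref{HJB1}. Taking $y=x^{-\gamma_1}$ in \eqref{tv} and using $0<w\le C(1+y^{q_1})$ gives the bounds on $\tv$. Finally, by \eqref{conj},
\[
\pi(t,x)=\frac{\mu}{\sigma^2}\cdot\frac{-yw_{yy}(t,y)}{w_y(t,y)}\qquad\text{at }y=\tv_x(t,x).
\]
The claims on $\pi$ follow from Theorem~\ref{thm:w}(ii)--(iii) and the continuity of $\tv_x$ and $\tv_{xx}$.
\end{proof}

Set $(V^1,\pi^1):=(\tv,\pi)$ and $(V^2,\pi^2):=(fU_2,m_2)$. Completing the square in \eqref{HJB1} and \eqref{HJB2} gives, for $i=1,2$ and all $z\in\R$,
\begin{equation}\label{square}
V^i_t+\mu zxV^i_x+\frac12\sigma^2z^2x^2V^i_{xx}+\lambda(V^2-V^i)=\frac12\sigma^2x^2V^i_{xx}\,(z-\pi^i)^2\le0.
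\end{equation}

The next proposition provides the pre-event wealth process. Its second part serves only to show that this process agrees with the one in \cite[Proposition 4.2]{HIPV}, which is defined through the dual state.

\begin{proposition}\label{prop:X}
Let $(t,x)\in D$.
\begin{itemize}
\item[(i)] There is a unique positive strong solution on $[t,T]$ to
\begin{equation}\label{X*}
dX^*_s=X^*_s\,\pi(s,X^*_s)(\mu\,ds+\sigma\,dW_s),\qquad X^*_t=x.
\end{equation}
\item[(ii)] We have $X^*_s=-w_y(s,Y^*_s)$, where $Y^*$ is the unique positive strong solution to
\begin{equation}\label{Y*}
dY_s=\lambda\Big(Y_s-f(s)\big(-w_y(s,Y_s)\big)^{\frac1{q_2-1}}\Big)ds-\sqrt{2\xi}\,Y_s\,dW_s,\qquad Y_t=\tv_x(t,x).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:tv}, the equation for $\log X^*$ has bounded, locally Lipschitz coefficients.

(ii) Let $\Pi_s:=X^*_s\pi(s,X^*_s)$ and $\delta\in[0,1]$. We apply It\^o's formula and use \eqref{square} at the point $X^*_s+\delta$, with $z=\Pi_s/(X^*_s+\delta)$. As $\pi$ is locally Lipschitz, this gives
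\[
d\tv(s,X^*_s+\delta)=\big[\lambda(\tv-V^2)(s,X^*_s+\delta)+O(\delta^2)\big]ds+\sigma\Pi_s\,\tv_x(s,X^*_s+\delta)\,dW_s,
\]
where $O(\delta^2)$ is uniform in $s$ along each path. Subtract the case $\delta=0$, divide by $\delta$, and let $\delta\downarrow0$. The integrands converge uniformly along each path, so the integrals converge in probability. Hence $Y^*_s:=\tv_x(s,X^*_s)$ satisfies
\[
dY^*_s=\lambda\big(Y^*_s-f(s)(X^*_s)^{-\gamma_2}\big)ds+\sigma\Pi_s\,\tv_{xx}(s,X^*_s)\,dW_s.
\]
This is \eqref{Y*}, because $X^*_s=-w_y(s,Y^*_s)$ by \eqref{conj}, $-\gamma_2=1/(q_2-1)$, and $\sigma\Pi_s\tv_{xx}=-\sqrt{2\xi}\,Y^*_s$. Uniqueness holds since the coefficients of \eqref{Y*} are locally Lipschitz on $(0,\infty)$.
\end{proof}

We can now prove \cite[Theorem 4.3]{HIPV}, together with bounds on the optimal strategy.

\begin{theorem}\label{thm:main}
Let $0<p_2<p_1<1$ and let $f$ be given by \eqref{f}. For every $(t,x)\in D$, we have $v(t,x,1)=\tv(t,x)$, and this value is attained by
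\begin{equation}\label{optimal}
\hat\zeta_s:=-\frac{\mu\,\tv_x(s,X^*_s)}{\sigma^2X^*_s\,\tv_{xx}(s,X^*_s)}\,1_{\{s<\theta\}}+\frac{\mu}{(1-p_2)\sigma^2}\,1_{\{s\ge\theta\}},\qquad s\in[t,T].
\end{equation}
Moreover, $m_2\le\hat\zeta\le m_1$.
\end{theorem}

\begin{proof}
We work conditionally on $\epsilon_t=1$. For $\zeta\in\cA(t)$, write $X=X^\zeta$ and $Z_s:=V^{\epsilon_s}(s,X_s)\ge0$. Then $Z_t=\tv(t,x)$ and $Z_T=U_{\epsilon_T}(X_T)$. Apply It\^o's formula before and after $\theta$, and compensate the jump at $\theta$. By \eqref{square},
\begin{align*}
dZ_s={}&\frac12\sigma^2X_s^2\,V^{\epsilon_s}_{xx}(s,X_s)\big(\zeta_s-\pi^{\epsilon_s}(s,X_s)\big)^2ds\\
&+\sigma\zeta_sX_s\,V^{\epsilon_s}_x(s,X_s)\,dW_s+(V^2-V^1)(s,X_s)\,dM_s.
\end{align*}
Thus $Z$ is a nonnegative local supermartingale, and Fatou's lemma gives $\E^{t,x,1}[U_{\epsilon_T}(X_T)]\le\tv(t,x)$.

By Lemma~\ref{lem:tv}, $m_2\le\hat\zeta\le m_1$, so $\hat\zeta\in\cA(t)$. For $\zeta=\hat\zeta$ we have $X=X^*$ up to time $\theta\wedge T$. Hence the drift above vanishes and $Z$ is a local martingale. It is dominated by $C(1+\sup_{s\in[t,T]}X_s)$, which is integrable because $\hat\zeta$ is bounded. So $Z$ is a martingale, and $\E^{t,x,1}[U_{\epsilon_T}(X_T)]=\tv(t,x)$.
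\end{proof}

Started from $\epsilon_t=2$, the same proof gives Merton's formula $v(t,x,2)=f(t)U_2(x)$.

\appendix
\section{Construction of a Solution to \eqref{dual}}\label{sec:construct}

We introduce the cone in Section~\ref{subsec:cone}, prove its invariance in Section~\ref{subsec:invariance}, and deduce Theorem~\ref{thm:w} in Section~\ref{subsec:proof}.

\subsection{A cone of convex functions}\label{subsec:cone}

\begin{definition}\label{def:K}
For $\phi\in C^3(0,\infty)$, set $I:=-\phi'$ and $B:=\phi'+\gamma_2y\phi''$. Let $\cK$ be the set of all such $\phi$ with $\phi(\infty)=0$ and
\begin{equation}\label{K}
I>0,\qquad B>0,\qquad -\gamma_1yI'\le I,\qquad 0\le-\gamma_1yB'\le B.
\end{equation}
\end{definition}

For a positive function $h$ on $(0,\infty)$, write $\cE h(z):=-zh'(z)/h(z)$. Since $B=(\gamma_2\,\cE I-1)I$, the conditions \eqref{K} are equivalent to
\begin{equation}\label{K'}
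I>0,\qquad \frac1{\gamma_2}<\cE I\le\frac1{\gamma_1},\qquad 0\le\cE B\le\frac1{\gamma_1}.
\end{equation}
The middle condition says that the conjugate of $\phi$ has relative risk aversion in $[\gamma_1,\gamma_2)$. The last one controls $\phi'''$. The combination $B$ is chosen because it vanishes when $\phi$ is the conjugate of $U_2$.

The terminal function $-y^{q_1}/q_1$ belongs to $\cK$, since in that case $I=y^{-1/\gamma_1}$ and $B=(\gamma_2/\gamma_1-1)I$.

\begin{lemma}\label{lem:bounds}
If $\phi\in\cK$, then $I$ is a decreasing $C^2$ diffeomorphism of $(0,\infty)$, $\phi$ is positive, $\phi(y)/\phi(1)$ lies between $y^{q_1}$ and $y^{q_2}$, and
\begin{equation}\label{bounds}
|q_2|\phi\le-y\phi'\le|q_1|\phi,\qquad \frac1{\gamma_2}\le-\frac{y\phi''}{\phi'}\le\frac1{\gamma_1},\qquad y|\phi'''|\le\Big(1+\frac1{\gamma_1}+\frac1{\gamma_2}\Big)\phi''.
\end{equation}
\end{lemma}

\begin{proof}
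By \eqref{K'}, $I'<0$ and $I(y)/I(1)$ lies between $y^{-1/\gamma_1}$ and $y^{-1/\gamma_2}$. So $I$ is a diffeomorphism, and $yI(y)\to0$ as $y\to\infty$. The function $-(yI)'=(\cE I-1)I$ lies between $|q_2|I$ and $|q_1|I$. Integrating over $(y,\infty)$ and using $\phi(y)=\int_y^\infty I>0$ gives the first bound in \eqref{bounds}. One more integration gives the claim on $\phi(y)/\phi(1)$. The second bound is part of \eqref{K'}. The third follows from $\gamma_2y\phi'''=B'-(1+\gamma_2)\phi''$ and $|B'|\le B/(\gamma_1y)\le(\gamma_2/\gamma_1)\phi''$.
\end{proof}

\subsection{Invariance of the cone}\label{subsec:invariance}

For $\phi\in\cK$, let $\phi^*(x):=\inf_{y>0}\{\phi(y)+xy\}$. For $s\ge0$, $a>0$, and $c\ge0$, define
\begin{align*}
P_s\phi(y)&:=\E[\phi(yG_s)],\qquad\text{where }G_s:=\exp\big(\sqrt{2\xi}\,W_s-\xi s\big),\\
Q_{a,c}\phi(y)&:=\sup_{x>0}\big\{a\phi^*(x)+cU_2(x)-xy\big\}.
\end{align*}

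\begin{lemma}\label{lem:invariance}
Let $\phi\in\cK$.
\begin{itemize}
\item[(i)] $P_s\phi\in\cK$ and $\partial_sP_s\phi=LP_s\phi$.
\item[(ii)] $Q_{a,c}\phi\in\cK$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:bounds}, $|y^j\phi^{(j)}(y)|\le C(y^{q_1}+y^{q_2})$ for $0\le j\le3$. All real powers of $G_s$ are integrable, so dominated convergence gives $P_s\phi\in C^3$, $P_s\phi(\infty)=0$, and
\[
y^j(P_s\phi)^{(j)}(y)=\E\big[(yG_s)^j\phi^{(j)}(yG_s)\big],\qquad 0\le j\le3.
\]
After multiplication by $y$, each inequality in \eqref{K} is linear in $y\phi'$, $y^2\phi''$, $y^3\phi'''$, with constant coefficients. It therefore passes to $P_s\phi$. It\^o's formula gives $\partial_sP_s\phi=P_sL\phi$, which equals $LP_s\phi$ by the case $j=2$.

(ii) We first express $\cE B$ in the primal variable. Let $g:=(\phi^*)'=I^{-1}$. Evaluate functions of $y$ at $y=g(x)$, and set $r(x):=(\cE I)(g(x))$. Then $\cE g=1/r$ and $-y\frac{d}{dy}=rx\frac{d}{dx}$. We have
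\[
B=(\gamma_2r-1)x,\qquad A:=\gamma_2g+xg'=\Big(\gamma_2-\frac1r\Big)g>0.
\]
Logarithmic differentiation, in $y$ for $B$ and in $x$ for $A$, yields
\[
\cE B=r+\frac{\gamma_2r\,xr'}{\gamma_2r-1},\qquad \cE A=\frac1r-\frac{xr'}{r(\gamma_2r-1)}.
\]
Eliminating $r'$, we obtain
\begin{equation}\label{key}
\cE B=(1+\gamma_2)r-\gamma_2r^2\,\cE A.
\end{equation}
Of the bounds on $\cE I$ and $\cE B$ in \eqref{K'}, this computation used only $r>1/\gamma_2$.

Now let $\hat V:=a\phi^*+cU_2$ and $\hat\phi:=Q_{a,c}\phi$, and mark the associated quantities with hats. The function $\hat g=\hat V'=ag+cx^{-\gamma_2}$ is a decreasing $C^2$ diffeomorphism of $(0,\infty)$, so $\hat\phi\in C^3$ and $\hat I=\hat g^{-1}$. Since $\hat V(0+)=a\inf\phi=0$, we have $0\le\hat\phi(y)\le\hat V(\hat I(y))\to0$ as $y\to\infty$.

We compare the two sets of quantities at the same $x$. The number $1/\hat r=\cE\hat g$ is the average of $1/r$ and $\gamma_2$ with weights proportional to $ag>0$ and $cx^{-\gamma_2}\ge0$. Hence
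\[
\frac1{\gamma_2}<\hat r\le r\le\frac1{\gamma_1}.
\]
The term $cx^{-\gamma_2}$ contributes nothing to $\hat A=\gamma_2\hat g+x\hat g'$. Thus $\hat A=aA$ and $\cE\hat A=\cE A$. With $\kappa:=\hat r/r\in(0,1]$, applying \eqref{key} to both $\phi$ and $\hat\phi$ gives
\[
(\cE\hat B)(\hat g(x))=\kappa^2\,(\cE B)(g(x))+(1+\gamma_2)\,\kappa(1-\kappa)\,r.
\]
The right-hand side is nonnegative. As $\gamma_2<1$, it is at most $\big(\kappa^2+2\kappa(1-\kappa)\big)/\gamma_1\le1/\gamma_1$. So $\hat\phi$ satisfies \eqref{K'}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:w}}\label{subsec:proof}

{\bf Step 1:} Alternate the two operations. For $n\ge1$, let $t_k:=T(1-k/n)$ and $w^n(T,y):=-y^{q_1}/q_1$. For $k=0,\dots,n-1$ and $t\in[t_{k+1},t_k]$, define recursively
\[
w^n(t,\cdot):=
\begin{cases}
P_{2(t_k-t)}\,w^n(t_k,\cdot),&k\text{ even},\\[2pt]
Q_{a(t),c(t)}\,w^n(t_k,\cdot),&k\text{ odd},
\end{cases}
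\]
where $a(t):=e^{-2\lambda(t_k-t)}$ and $c(t):=\int_t^{t_k}2\lambda e^{-2\lambda(s-t)}f(s)\,ds$. By Lemma~\ref{lem:invariance}, $w^n(t,\cdot)\in\cK$ for all $t\in[0,T]$, and $w^n_t+2Lw^n=0$ on the even intervals. On an odd interval, $V:=a(t)\,w^n(t_k,\cdot)^*+c(t)U_2$ solves $V_t+2\lambda(fU_2-V)=0$, so $w^n_t+2Nw^n=0$ by \eqref{conj}. With $\chi_n:=(-1)^k$ on $(t_{k+1},t_k]$, we therefore have
\begin{equation}\label{scheme}
w^n(t,y)=-\frac{y^{q_1}}{q_1}+\int_t^T\big[(1+\chi_n)Lw^n+(1-\chi_n)Nw^n\big](s,y)\,ds.
\end{equation}

{\bf Step 2:} Derive bounds independent of $n$. Let $\rho(t):=w^n(t,1)>0$. By \eqref{bounds} and $0\le U_2(x)\le(1+x)/p_2$, the integrand in \eqref{scheme} at $y=1$ lies between $-C\rho$ and $C(1+\rho)$. That is, $-C\rho\le-\rho'\le C(1+\rho)$ away from the points $t_k$. Gronwall's inequality gives
\begin{equation}\label{gronwall}
C^{-1}\le w^n(t,1)\le C\qquad\text{for all $n$ and all $t\in[0,T]$}.
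\end{equation}

In the rest of this step, $y$ ranges over an arbitrary compact subinterval of $(0,\infty)$, on which $C$ may depend. By \eqref{gronwall} and Lemma~\ref{lem:bounds},
\[
|\partial_y^jw^n|\le C\quad(0\le j\le3),\qquad -w^n_y\ge C^{-1}.
\]
So the integrand in \eqref{scheme} is bounded and Lipschitz in $y$, uniformly in $n$ and $s$. For $s\ne t$, the difference $h:=w^n(t,\cdot)-w^n(s,\cdot)$ thus satisfies $|h|+|h'|\le C|t-s|$ and $|h'''|\le C$. We use these bounds on the interval extended to the right by $\sqrt T$. Taylor's formula with $\delta:=|t-s|^{1/2}$ gives
\[
|h''(y)|\le\frac{|h'(y+\delta)-h'(y)|}{\delta}+C\delta\le C|t-s|^{1/2}.
\]
Hence, on compact subsets of $D$, the functions $w^n,w^n_y,w^n_{yy}$ are bounded, Lipschitz in $y$, and $\frac12$-H\"older in $t$, uniformly in $n$.

{\bf Step 3:} Pass to the limit. By the Arzel\`a--Ascoli theorem, there is a function $w$ such that, along a subsequence, $(w^n,w^n_y,w^n_{yy})\to(w,w_y,w_{yy})$ uniformly on compact subsets of $D$. Then $Lw^n\to Lw$ and $Nw^n\to Nw$ in the same sense. The integral of $\chi_n$ over any interval is at most $T/n$ in absolute value. Approximating by step functions, we get $\int_t^T\chi_nF\,ds\to0$ for every continuous $F$. So \eqref{scheme} becomes
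\[
w(t,y)=-\frac{y^{q_1}}{q_1}+\int_t^T(Lw+Nw)(s,y)\,ds.
\]
The integrand is continuous on $D$. Therefore $w\in C^{1,2}(D)$, and $w$ solves \eqref{dual}. Properties (i) and (ii) follow by passing to the limit in Lemma~\ref{lem:bounds} and \eqref{gronwall}. Property (iii) holds for $w,w_y,w_{yy}$ by Step 2, and then for $w_t$ by \eqref{dual}, since $f$ is Lipschitz and $w_y<0$. \qed

\end{document}
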